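\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bbox}{\hfill $\Box$\medskip}
\newcommand{\pf}{\noindent {\it Proof:} }

\begin{document}
\title{{\bf Optimal concentration inequalities under bounded zero bias couplings}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y$ have mean zero and variance $\sigma^2$, and suppose it can be coupled to its zero biased version so that $Y^*-Y\le c$. For all positive $t,\sigma$ and $c$ we find the largest possible value of $\PP(Y\ge t)$ and the unique distribution attaining it. No exponential moments are assumed. The answer is given by a Stein equation with delay $c$, and the explicit bound
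\[
\PP(Y\ge t)\le\left(1+t\int_0^\infty e^{s(t-\sigma^2/t)-K(s)}ds\right)^{-1},\qquad K(s)=\sigma^2\int_0^s ue^{cu}du,
\]
is within a factor $1+O(c^4/\sigma^4)$ of it, uniformly in $t$. Under the stronger condition $|Y^*-Y|\le c$ we find the optimal bound exactly for $t\ge\sigma^2/c$, and up to an absolute constant factor for all $t$. The results sharpen each of the inequalities of Goldstein and I\c{s}lak, and apply to Hoeffding's statistic for uniform permutations and for permutations whose law depends only on cycle type.
\end{abstract}

\section{Introduction}
The couplings of Stein's method give tail bounds for random variables that are not built from independent pieces. This was shown for exchangeable pairs by \cite{chatterjee} and for size bias couplings by \cite{gg}. The size bias bounds were sharpened, and freed of assumptions on the moment generating function, by \cite{ab}.

This paper concerns the zero bias coupling of \cite{gr}. If $Y$ has mean zero and variance $\sigma^2\in(0,\infty)$, its zero bias distribution is the one with density $\E[Y;Y>x]/\sigma^2$, $x\in\mathbb{R}$. A variable $Y^*$ with this distribution satisfies
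\begin{equation}\label{zb}
\E[Yf(Y)]=\sigma^2\E[f'(Y^*)]
\end{equation}
for every Lipschitz function $f$. Assuming suitable exponential moments, \citet[Theorem 2.1]{gi} proved that $\PP(Y\ge t)\le e^{-B(t)}$, where $B(t)$ is any one of
\begin{equation}\label{old}
\frac{t^2}{2(\sigma^2+ct)},\qquad \frac{t^2}{10\sigma^2/3+ct},\qquad \frac tc\left(\log t-\log\log t-\frac{\sigma^2}{c}\right).
\end{equation}
The first and third require $Y^*-Y\le c$, the third also $t>e$, and the second requires $|Y^*-Y|\le c$.

These inequalities have since been extended to approximate zero bias couplings by \cite{wiroonsri}, and the first of them to a weighted stochastic order by \cite{aj}. Finer estimates are known near the center of the distribution. When $|Y^*-Y|\le c$, Corollary 3.1 of \cite{cfs} shows that the normal approximation to $\PP(Y\ge\sigma x)$ has relative error $O((1+x^3)c/\sigma)$ for $0\le x\le(\sigma/c)^{1/3}$. Theorem 4 of \cite{am} gives an explicit additive correction to the normal tail, in terms of the tail of an auxiliary variable. To our knowledge, the best tail bound implied by a bounded zero bias coupling has not been identified.

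We identify it here. As in classical moment problems, see \cite{ks}, we produce a function majorizing the indicator of $[t,\infty)$ together with a distribution for which nothing is lost. The function comes from the normal Stein equation with its derivative evaluated at $y+c$ instead of $y$. The undelayed equation was used for tail comparisons by \cite{ev}, and \cite{saumard} obtained Mills type inequalities from bounded Stein kernels. Our bounds contain a factor of the kind that \cite{talagrand}, \cite{pinelis} and \cite{bentkus} restored to the exponential inequalities for independent sums and martingales.

Section \ref{sec:main} states the results, Section \ref{sec:hoeffding} applies them to permutation statistics, and Section \ref{sec:proofs} contains the proofs.

\section{Main Result}\label{sec:main}
Fix $\sigma,c>0$. With the suprema taken over all zero bias couplings $(Y,Y^*)$ in which $Y$ has mean zero and variance $\sigma^2$, set
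\begin{align*}
Q(t)&=\sup\{\PP(Y\ge t):Y^*-Y\le c\},\\
Q_2(t)&=\sup\{\PP(Y\ge t):|Y^*-Y|\le c\}.
\end{align*}
Since $-Y^*$ has the zero bias distribution of $-Y$, everything below also holds for $\PP(Y\le-t)$, with $Y-Y^*\le c$ as the one-sided hypothesis.

Our bounds are expressed through solutions of
\begin{equation}\label{delay}
\sigma^2f'(y+c)-yf(y)=1.
\end{equation}
For $a>0$ let $f_a$ be the continuously differentiable function that solves \eqref{delay} for $y\ge-a$ and satisfies
\[
f_a(y)=\frac{y+2a}{\sigma^2+a^2}\qquad\mbox{for } y\le c-a.
\]
It is a piecewise polynomial, computed by integrating \eqref{delay} over consecutive intervals of length $c$. Next let $K(s)=\sigma^2\int_0^sue^{cu}du$ and
\[
M(y)=\int_0^\infty e^{sy-K(s)}ds,\qquad R(y)=\int_0^\infty e^{-sy-\sigma^2s^2/2}ds,\qquad H=\frac{R}{R+M}.
\]
Integrating the $s$-derivatives of the two integrands shows that, for all real $y$,
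\begin{equation}\label{MR}
\sigma^2M'(y+c)-yM(y)=1\qquad\mbox{and}\qquad yR(y)-\sigma^2R'(y)=1.
\end{equation}
Finally, for $t>0$ let $w>0$ solve $we^w=ct/\sigma^2$, and put
\[
I(t)=\sup_{s\ge0}(st-K(s))=\frac tc\left(w-1+\frac1w\right)-\frac{\sigma^2}{c^2},
\]
\[
\tau=\frac{t}{\sqrt{\sigma^2e^w+ct}},\qquad
\varepsilon=\left(1+\frac{\sigma^2}{ec^2}\right)^{-1}\left(1+\frac{\sigma^2}{e^2c^2}\right)^{-1}.
\]
Note that $\tau$ lies between $t/\sqrt{\sigma^2+2ct}$ and $t/\sqrt{\sigma^2+ct}$, and that
\begin{equation}\label{eps}
\frac1{1-\varepsilon}\le1+\min\left(\frac{2c^2}{\sigma^2},\frac{e^3c^4}{\sigma^4}\right).
\end{equation}

\begin{theorem}\label{main}
Let $t>0$ and $b=t-\sigma^2/t$.

(a). If $t\le c$ then $Q(t)=\sigma^2/(\sigma^2+t^2)$. If $t>c$ then
\begin{equation}\label{exact}
Q(t)=\min_{0<a\le\max(c,\sigma^2/c)}\ \frac1{1+tf_a(b)}.
\end{equation}
In both cases exactly one distribution of $Y$ attains $Q(t)$.

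(b). For all $t>0$,
\begin{equation}\label{integral}
\frac{1-\varepsilon}{1+tM(b)}\le Q(t)\le\frac1{1+tM(b)}
\end{equation}
and
\begin{equation}\label{elementary}
\frac{(1-\varepsilon)e^{-I(t)}}{1+\sqrt{2\pi}\,\tau}\le Q(t)\le\frac{e^{-I(t)}}{1+\tau^2/(3+4\tau)}.
\end{equation}

(c). If $t\ge\sigma^2/c$ then $Q_2(t)=Q(t)$. For all $t\ge c$,
\begin{equation}\label{twosided}
(1-\varepsilon)H(t+2c)\le Q_2(t)\le H(t-2c).
\end{equation}
\end{theorem}

For $t>c$ the extremal distribution has an atom at $t$, an atom at a point $-a$, and a piecewise polynomial density on $(-a,b-c)$. It is constructed in Lemma \ref{lem:extremal}.

The function $K$ appears in the proof of \cite{gi} as a bound on $\log\E e^{sY}$. Each exponent in \eqref{old} is obtained there as a lower estimate of $st-K(s)$ at a particular $s$, so none exceeds $I(t)$. Hence the upper bound in \eqref{elementary} is strictly smaller than all three of their bounds, and it needs only the one-sided hypothesis. For example, when $\sigma=c=1$ and $t=2$, the first two exponents in \eqref{old} give $0.513$ and $0.472$, while \eqref{exact} gives $Q(2)=Q_2(2)\approx0.176$, at $a\approx0.78$.

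\begin{corollary}\label{cor}
(a). There is an absolute constant $C$ such that $Q_2(t)\le Q(t)\le CQ_2(t)$ for all $t,\sigma,c>0$. In particular, when $c\le\sigma$, both are within absolute constant factors of
\[
\frac{e^{-I(t)}}{1+t/\sqrt{\sigma^2+ct}}.
\]

(b). If $Y^*-Y\le c$ then, with $h(x)=(1+x)\log(1+x)-x$, for all $t>0$
\begin{equation}\label{bennett}
\PP(Y\ge t)\le\exp\left(-\frac{\sigma^2}{(2c)^2}\,h\left(\frac{2ct}{\sigma^2}\right)\right)\le\exp\left(-\frac{t^2}{2\sigma^2+4ct/3}\right).
\end{equation}
Neither $2c$ nor $4c/3$ can be replaced by a smaller multiple of $c$, even under the condition $|Y^*-Y|\le c$.

(c). For fixed $\sigma$ and $c$, as $t\to\infty$, both $-\log Q(t)$ and $-\log Q_2(t)$ equal
\[
\frac tc\left(\log t-\log\log t+\log\frac{c}{\sigma^2}-1+o(1)\right).
\]
\end{corollary}

Thus the term $\log\log t$ in \eqref{old}, which is absent from Bennett's inequality for independent summands, cannot be removed.

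\begin{remark}\label{rem}
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. At $c=0$, the functions $M$ and $R$ are proportional to the two branches of Stein's solution for the indicator of a half line, and $H(y)=1-\Phi(y/\sigma)$. Letting $c\downarrow0$ in \eqref{integral} and \eqref{twosided} gives, for $x>0$,
\[
Q(\sigma x)\to\frac{\varphi(x-1/x)}{\varphi(x-1/x)+x\Phi(x-1/x)}\qquad\mbox{and}\qquad Q_2(\sigma x)\to1-\Phi(x).
\]
The ratio of these limits tends to $e$ as $x\to\infty$, so $Q$ and $Q_2$ do differ.

We do not determine $Q_2(t)$ exactly for $t<\sigma^2/c$. However, \eqref{hazard} below shows that the ratio of the two bounds in \eqref{twosided} is at most
\[
(1-\varepsilon)^{-1}\exp\left(4c(t+2c+\sigma)/\sigma^2\right).
\]
Hence $H(t-2c)/Q_2(t)\to1$ whenever $c/\sigma\to0$ and $c\le t=o(\sigma^2/c)$.
\end{remark}

\section{Hoeffding's permutation statistic}\label{sec:hoeffding}
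Let $Y=\sum_{i=1}^na_{i\pi(i)}$, where $(a_{ij})$ is a real $n\times n$ array and $\pi$ is a random permutation. Write $\mu$ and $\sigma^2$ for the mean and variance of $Y$, and assume $\sigma^2>0$. We use the couplings of \cite{goldstein} and \cite{cgs}, with the constants recorded in Section 3 of \cite{gi}. The optimality in Theorem \ref{main} refers to the class of all bounded couplings, and is not claimed within these examples.

\subsection{Uniform permutations}
Let $\|a\|=\max_{i,j}|a_{ij}-n^{-1}\sum_ka_{ik}|$.

\begin{theorem}\label{thm:uniform}
Let $n\ge3$, let $\pi$ be uniform, and take $c=8\|a\|$. Then each of $\PP(Y-\mu\ge t)$ and $\PP(Y-\mu\le-t)$ is at most $Q(t)$ for $t>0$, and at most $H(t-2c)$ for $t\ge c$.
\end{theorem}

\pf By \citet[Theorem 2.1]{goldstein}, in the form used by \citet[Theorem 3.1]{gi}, $Y-\mu$ has a zero bias coupling with $|(Y-\mu)^*-(Y-\mu)|\le8\|a\|$. Apply Theorem \ref{main} to $\pm(Y-\mu)$. \bbox

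For entries in $[0,1]$, already \eqref{bennett} lowers the denominator $2\sigma^2+16t$ of \cite{gi} to $2\sigma^2+32t/3$. Bernstein and Bennett inequalities designed for uniform permutations are given by \cite{albert} and \cite{polaczyk}. Unlike bounds of those forms, $H(t-2c)$ converges to the normal tail when $t/\sigma$ is fixed and $\|a\|/\sigma\to0$.

\subsection{Distributions constant on cycle type}
Now suppose $a_{ij}=a_{ji}$, and let
\[
a_o=\max_{i\ne j}\left|a_{ij}-\frac{2}{n-2}\sum_{k\ne i}a_{ik}+\frac1{(n-1)(n-2)}\sum_{k\ne l}a_{kl}\right|.
\]

\begin{theorem}
Let $n\ge5$. The conclusions of Theorem \ref{thm:uniform} hold with $c=24a_o$ if $\pi$ is a uniform fixed point free involution. They hold with $c=40a_o$ if the probability of a permutation depends only on its cycle type and $\pi$ almost surely has no cycles of length one or two.
\end{theorem}

\pf When $\pi$ is uniform on a single cycle type of the stated kind, $Y-\mu$ has a zero bias coupling with $|(Y-\mu)^*-(Y-\mu)|\le c$, by \citet[Lemma 6.10]{cgs} and \citet[Theorem 2.2]{goldstein} respectively. So Theorem \ref{main} applies. All cycle types without cycles of length one or two give $Y$ the same mean and variance, see \citet[Section 3.2]{gi}, and the general case follows by conditioning on the type. \bbox

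\section{Proof of Main Result}\label{sec:proofs}
All statements are invariant under replacing $(Y,Y^*,t,\sigma,c)$ by $(Y/c,Y^*/c,t/c,\sigma/c,1)$. We therefore take $c=1$ and write $\lambda=\sigma^2$, so that $b=t-\lambda/t$.

The function $M$ and all its derivatives are positive. Our first lemma shows that $f_a$ is also increasing and convex. Its proof bounds an overshoot and then the following undershoot, a standard device in the stability theory of delay equations, as in \cite{yorke}.

\begin{lemma}\label{lem:convex}
If $0<a\le\max(1,\lambda)$ then $f_a\in C^2(\mathbb{R})$ and $f_a''>0$ on $(1-a,\infty)$.
\end{lemma}

\pf Write $f=f_a$ and $v(y)=\lambda f''(y+1)$. Then $v=0$ on $(-\infty,-a)$, and $v(y)=f(y)+yf'(y)$ for $y>-a$. The latter expression is continuous, and equals $2(y+a)/(\lambda+a^2)$ on $[-a,1-a]$. Hence $f\in C^2$, $v>0$ on $(-a,1-a]$, and
\begin{equation}\label{v}
v'(y)=\gamma(y)-\rho(y)v(y-1)\quad\mbox{for }y>-a,
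\end{equation}
where $\gamma=2f'$ and $\rho(y)=-y/\lambda$.

Suppose that $v$ has a zero in $(1-a,\infty)$, and let $z$ be the first. Then $\gamma$ is positive and nondecreasing on $(-\infty,z]$, and $f(z)>0$. From $f(z)+zf'(z)=0$ we get $z<0$. Thus $a>1$, and so $a\le\lambda$. It follows that $\rho$ is decreasing with values in $(0,1)$ on $(-a,z]$, and that $v'\le\gamma$ on $(-\infty,z]\setminus\{-a\}$.

Fix $y\in(-a,z]$ and let $x$ maximize $v$ over $(-\infty,y]$. Then $x>-a$ and $v'(x)\ge0$, so $v(x-1)\le\gamma(x)/\rho(x)$ by \eqref{v}. Therefore
\[
v(y-1)\le v(x)\le v(x-1)+\gamma(x)\le\gamma(y)\left(1+\frac1{\rho(y)}\right).
\]
Substituting in \eqref{v} gives $v'(y)\ge-\rho(y)\gamma(y)\ge-\gamma(z)$ on $(-a,z]$, whence $v(z)\ge v(z-1)-\gamma(z)$. But $v'(z)\le0$, so $v(z-1)\ge\gamma(z)/\rho(z)>\gamma(z)$. Thus $v(z)>0$, a contradiction. \bbox

Given $f$, let $\tilde f$ agree with $f$ on $(-\infty,b]$ and with the tangent line to $f$ at $b$ on $[b,\infty)$. Since $t(t-b)=\lambda$,
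\begin{equation}\label{att}
1+t\tilde f(t)-\lambda f'(b)=1+tf(b).
\end{equation}

\begin{lemma}\label{lem:upper}
Let $f=M$, or $f=f_a$ with $0<a\le\max(1,\lambda)$. Then $1+tf(b)>0$, and $\PP(Y\ge t)\le1/(1+tf(b))$ whenever $Y^*-Y\le1$.
\end{lemma}

\pf Let $g(y)=1+y\tilde f(y)-\lambda\tilde f'(y+1)$. The derivative $\tilde f'$ is bounded and nondecreasing, so \eqref{zb} gives
\begin{equation}\label{Eg}
\E g(Y)=1-\lambda\E[\tilde f'(Y+1)-\tilde f'(Y^*)]\le1.
\end{equation}
By \eqref{att}, $g(t)=1+tf(b)$. It therefore suffices to show that $g\ge0$ everywhere and $g\ge g(t)>0$ on $[t,\infty)$.

If $f=f_a$ and $b<-a$, then $\tilde f$ is affine and $g(y)=(y+a)^2/(\lambda+a^2)$, which has these properties. In the other cases, for $y\le b$ write
\begin{equation}\label{gleft}
g(y)=\big[1+yf(y)-\lambda f'(y+1)\big]+\lambda\big[f'(y+1)-f'(\min(y+1,b))\big].
\end{equation}
The second bracket is nonnegative by convexity. The first vanishes unless $f=f_a$ and $y<-a$, when it equals $(y+a)^2/(\lambda+a^2)$. For $y>b$,
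\[
g'(y)=f(b)+(2y-b)f'(b)>f(b)+bf'(b)=\lambda f''(b+1)\ge0.
\]
So $g$ is nonnegative on $(-\infty,b]$ and strictly increasing on $[b,\infty)$. As $t>b$, this completes the proof. \bbox

We next construct the extremal coupling.

\begin{lemma}\label{lem:extremal}
For each $t>0$ there exist $a\ge\lambda/e$ and a random variable $V$ with values in $(-a,t)$ such that
\[
Z=\begin{cases}\max(V-1,-a)&\mbox{if }V\le b,\\ t&\mbox{if }V>b\end{cases}
\]
has mean zero and variance $\lambda$, and $V$ has the zero bias distribution of $Z$. Moreover $-\lambda/t\le V-Z\le1$. If $t>1$ then $1-a<b$ and $a\le\max(1,\lambda)$.
\end{lemma}

\pf If $t\le1$, take $a=\lambda/t$ and $V$ uniform on $(-a,t)$. Then $b\le1-a$, so $Z$ equals $t$ with probability $\lambda/(\lambda+t^2)$ and $-a$ otherwise. It has mean zero and variance $\lambda$, and its zero bias density is constant on $(-a,t)$.

Let $t>1$. Define a continuous function $u$ by $u=1$ on $[b-1,\infty)$ and, proceeding to the left in unit steps,
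\begin{equation}\label{u}
u(x)=1+\frac1\lambda\int_x^{b-1}yu(y+1)dy\qquad\mbox{for }x<b-1.
\end{equation}
Put
\[
D(x)=\lambda u(x)+x\int_x^{x+1}u(y)dy,\qquad x_0=\min(0,b-1),\qquad A=\max(1,\lambda).
\]
We have $u\ge1$ on $[x_0,\infty)$. As $\lambda+b-1=(t-1)(1+\lambda/t)>0$, we also have $x_0>-A$ and $D(x_0)>0$.

If $u$ has a zero in $[-A,x_0)$, then $D$ is negative at the largest such zero. If not, then $u$ is positive on $[-A,\infty)$, hence nondecreasing on $[-A,0]$, and $D(-A)\le(\lambda-A)u(-A)\le0$. In either case $D$ has a largest zero $-a$ in $[-A,x_0)$, and $u>0$ on $[-a,\infty)$.

Let $V$ have density $p=\kappa u\ind_{(-a,t)}$, where $\kappa$ is the normalizing constant. Then $Z$ has mass $\kappa\lambda/t$ at $t$ and density $\kappa u(y+1)$ on $(-a,b-1)$. Because $D(-a)=0$, its mass at $-a$ is
\[
\kappa\int_{-a}^{1-a}u(y)dy=\kappa\lambda u(-a)/a.
\]
By \eqref{u}, $\E[Z;Z>x]=\kappa\lambda u(x)$ for $-a\le x<t$. Taking $x=-a$ and adding the contribution of the atom at $-a$ gives $\E Z=0$. Hence $\E[Z;Z>x]=\lambda p(x)$ for almost all real $x$. Integrating over $x$ gives $\E Z^2=\lambda$, and so $p$ is the zero bias density of $Z$.

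For every $t$, we have $0\le V-Z\le1$ on $\{V\le b\}$ and $-\lambda/t\le V-Z\le0$ on $\{V>b\}$. Lastly, as $Z$ and $V$ are bounded, \eqref{zb} yields
\[
-a\E e^{-Z}\le\E[Ze^{-Z}]=-\lambda\E e^{-V}\le-\lambda e^{-1}\E e^{-Z},
\]
so $a\ge\lambda/e$. \bbox

\noindent\emph{Proof of Theorem \ref{main}:}
Take $a,Z,V$ from Lemma \ref{lem:extremal}, and let $f$ be $f_a$ or $M$. By \eqref{zb},
\[
\E[1+Z\tilde f(Z)-\lambda\tilde f'(V)]=1.
\]
On $\{V>b\}$ the integrand equals $1+tf(b)$, by \eqref{att}. On $\{V\le b\}$ we have $-a\le Z\le b$, so it equals $\lambda(f'(Z+1)-f'(V))$, which vanishes unless $Z=-a$. Thus
\begin{equation}\label{gap}
(1+tf(b))\PP(Z=t)=1-\lambda\E[f'(1-a)-f'(V);Z=-a].
\end{equation}

\emph{Part (a).} For $t\le1$, Cantelli's inequality gives $Q(t)\le\lambda/(\lambda+t^2)$. Its only case of equality is the two point law of $Z$, which is admissible by Lemma \ref{lem:extremal}.

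Let $t>1$. On $\{Z=-a\}$ we have $V\le1-a$, and $f_a'$ is constant on $(-\infty,1-a]$. So \eqref{gap} gives $\PP(Z=t)=1/(1+tf_a(b))$. Together with Lemma \ref{lem:upper}, this proves \eqref{exact}.

For uniqueness, suppose $Y^*-Y\le1$ and $\PP(Y\ge t)=Q(t)$. Then equality holds throughout the proof of Lemma \ref{lem:upper} for this $f=f_a$, so almost surely
\[
g(Y)=g(t)\ind(Y\ge t)\qquad\mbox{and}\qquad\tilde f'(Y^*)=\tilde f'(Y+1).
\]
By \eqref{gleft} and Lemma \ref{lem:convex}, $g$ vanishes exactly on $[-a,b-1]$. The first identity therefore forces $Y\in[-a,b-1]\cup\{t\}$. In particular the density $p_Y(x)=\E[Y;Y>x]/\lambda$ of $Y^*$ equals $tQ(t)/\lambda$ on $[b-1,t)$, and $\PP(Y^*\ge b)=Q(t)$.

The function $\tilde f'$ is strictly increasing on $[1-a,b]$ and constant on either side. By the second identity, $\PP(Y\ge b-1)=\PP(Y^*\ge b)=Q(t)$, so $Y$ has no atom at $b-1$, and $Y$ has density $p_Y(y+1)$ on $(-a,b-1)$. Consequently $\lambda p_Y/(tQ(t))$ satisfies \eqref{u} on $[-a,b-1)$, and so equals $u$ there. This determines the law of $Y$.

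\medskip
\emph{Part (b).} The upper bound in \eqref{integral} is Lemma \ref{lem:upper}. By \eqref{gap}, the lower bound follows from
\begin{equation}\label{eta}
\eta:=\lambda\E[M'(1-a)-M'(V);Z=-a]\le\varepsilon.
\end{equation}
To prove \eqref{eta}, note that $K'(s)=\lambda se^s$ and that $K'e^{-K}$ is a probability density on $(0,\infty)$. Hence
\begin{align*}
\lambda(M'(1-a)-M'(-a))&=\int_0^\infty(1-e^{-s})e^{-as}K'(s)e^{-K(s)}ds\\
&\le\max_{0\le x\le1}(1-x)x^a\le\frac1{1+a}.
\end{align*}
Also $M'(V)\ge M'(-a)$, and $\PP(Z=-a)\le1/(1+a^2/\lambda)$ by Cantelli's inequality. Now $a\ge\lambda/e$ gives \eqref{eta}.

We turn to \eqref{elementary}. Write $I=I(t)$ and $\psi(s)=st-K(s)-I$. We have $K'(w)=t$ and $\psi(w)=0$. The number $k=K''(w)=t(1+1/w)$ satisfies $k\ge\lambda$ and $\tau^2=t^2/k$. Substitute $s=w+xt/k$, so that $t\,ds=\tau^2dx$ and
\begin{equation}\label{Kprime}
K'(s)=t\left(1+\frac{s-w}{w}\right)e^{s-w}\le te^x.
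\end{equation}
Then $d\psi/dx\ge\tau^2(1-e^x)\ge\tau^2e^x(1-e^x)$, and therefore
\begin{equation}\label{psi}
\psi\ge-\tfrac12\tau^2(e^x-1)^2\ \mbox{ for }x\ge0,\qquad
\psi\le-\tfrac12\tau^2(e^x-1)^2\ \mbox{ for }x\le0.
\end{equation}
We shall also use
\begin{equation}\label{eI}
1+\int_0^w(t-K'(s))e^{st-K(s)}ds=e^I.
\end{equation}

Since $te^{-\lambda s/t}\ge t-\lambda s\ge t-K'(s)$, identity \eqref{eI} gives
\[
1+t\int_0^we^{sb-K(s)}ds\ge e^I.
\]
For $x\ge0$ we have $\lambda s/t=e^{-w}+\lambda x/k\le1+x$. By \eqref{psi} and the substitution $r=e^x-1$,
\[
t\int_w^\infty e^{sb-K(s)}ds\ge e^{I-1}\tau^2\int_0^\infty\frac{e^{-\tau^2r^2/2}}{(1+r)^2}dr=e^{I-1}\tau^2\,\E\left[\frac1{1+\tau/\xi}\right],
\]
where $\PP(\xi>r)=e^{-r^2/2}$ for $r\ge0$. As $\E[1/\xi]=\sqrt{\pi/2}$, Jensen's inequality bounds the right side below by $e^I\tau^2/(3+4\tau)$. Adding the two estimates,
\[
1+tM(b)\ge e^I\left(1+\frac{\tau^2}{3+4\tau}\right).
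\]

In the other direction, \eqref{eI} gives
\[
1+tM(b)\le1+tM(t)=e^I\left(1+\int_0^wK'e^\psi ds+t\int_w^\infty e^\psi ds\right).
\]
By \eqref{Kprime} and \eqref{psi}, the first integral is at most
\[
\tau^2\int_{-\infty}^0e^{x-\tau^2(e^x-1)^2/2}dx\le\tau\sqrt{\pi/2}.
\]
The last term in the parentheses obeys the same bound, because $K''\ge k$ on $[w,\infty)$. Hence $1+tM(b)\le e^I(1+\sqrt{2\pi}\,\tau)$, and \eqref{elementary} follows from \eqref{integral}.

\medskip
\emph{Part (c).} If $t\ge\lambda$ then $|V-Z|\le1$, so $Q_2(t)=Q(t)$.

For the upper bound in \eqref{twosided}, let $|Y^*-Y|\le1$ and $t\ge1$. Put $r=t-1$, $x=t-2$, and
\[
m=\E[Y;Y>r]\ge0,\qquad q=\PP(Y>r,Y^*>r),\qquad\delta=\PP(Y^*\le r<Y).
\]
As $Y^*$ has no atoms, $\PP(Y\ge t)\le q$. Using \eqref{MR}, and then \eqref{zb} for the function $M(\min(y,r))$,
\begin{align*}
1-q-\delta&=\E[\lambda M'(Y+1)-YM(Y);Y\le r]\\
&=mM(r)+\lambda\E[M'(Y+1)\ind(Y\le r)-M'(Y^*)\ind(Y^*\le r)]\\
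&\ge mM(x)-\lambda M'(r)\delta.
\end{align*}
Since $\lambda M'(r)=1+xM(x)$, this says
\begin{equation}\label{left}
1-q\ge M(x)(m-\delta x).
\end{equation}

The function $R$ is decreasing and convex. By \eqref{MR}, $yR(y-1)-\lambda R'(y)\ge1$ for $y>r\ge0$. Applying \eqref{zb} to $R(\max(y,r)-1)$,
\begin{align*}
q+\delta&\le\E[YR(Y-1)-\lambda R'(Y);Y>r]\\
&=mR(x)+\lambda\E[R'(Y^*-1)\ind(Y^*>r)-R'(Y)\ind(Y>r)]\\
&\le mR(x)-\lambda R'(x)\delta.
\end{align*}
Since $-\lambda R'(x)=1-xR(x)$, we obtain $q\le R(x)(m-\delta x)$. With \eqref{left} this gives $qM(x)\le(1-q)R(x)$, that is, $q\le H(t-2)$.

For the lower bound, now put $x=t+1$. Take the pair $(Z,V)$ of Lemma \ref{lem:extremal} for a threshold $T>\max(1,\lambda)$ in place of $t$, with $T$ so large that $b_T=T-\lambda/T>x+1$. Then $|V-Z|\le1$. The density $p$ of $V$ is nonincreasing on $[0,\infty)$, as is every zero bias density, and $\{Z\le x\}=\{V\le x+1\}$. Applying \eqref{zb} to $M(\min(y,x))$, and using \eqref{eta} for the threshold $T$,
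\begin{align*}
\PP(Z\le x)&=\E[\lambda M'(Z+1)-ZM(Z);Z\le x]\\
&=\eta+\lambda M(x)p(x)+\lambda\int_x^{x+1}M'(y)p(y)dy\\
&\le\varepsilon+\lambda p(x)M(x+1).
\end{align*}
On $(x,b_T-1)$, equation \eqref{u} gives $\lambda p'(y)=-yp(y+1)\ge-yp(y)$. Hence
\[
\PP(Z\ge t)=\PP(V\ge x)\ge\lambda p(x)R_T,\quad\mbox{where}\quad R_T=\frac1\lambda\int_x^{b_T-1}e^{-(y^2-x^2)/(2\lambda)}dy.
\]
As $\PP(Z\le x)+\PP(Z\ge t)\ge1$, the last two displays imply
\[
Q_2(t)\ge\PP(Z\ge t)\ge\frac{(1-\varepsilon)R_T}{R_T+M(t+2)}.
\]
Let $T\to\infty$. Then $R_T\to R(t+1)\ge R(t+2)$, which completes the proof. \bbox

\noindent\emph{Proof of Corollary \ref{cor}:}
By \eqref{MR} and the convexity of $M$, we have $\lambda M'(y)/M(y)\le y+1/M(y)$, while $-\lambda R'(y)/R(y)=1/R(y)-y$. The Mills ratio bound $\varphi(x)\le(1+x)(1-\Phi(x))$, $x\ge0$, gives $1/R(y)\le y_++\sigma$. Hence
\begin{equation}\label{hazard}
0\le-\frac{H'}{H}=\frac{M}{M+R}\left(\frac{M'}M-\frac{R'}R\right)\le\frac1{\lambda R(y)}\le\frac{y_++\sigma}{\lambda}.
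\end{equation}

(a). By Theorem \ref{main}(c) we may assume $t<\lambda$. If $\lambda\le1$ then
\[
Q_2(t)\ge Q_2(\lambda)=Q(\lambda)=\frac1{1+\lambda}\ge\frac12.
\]
Let $\lambda>1$, so that $1-\varepsilon\ge1/3$ by \eqref{eps}. For $\sigma\le t<\lambda$, the interval $[b,t+2]$ has length at most $3\lambda/t$, and on it the right side of \eqref{hazard} is at most $4t/\lambda$. Also $1/R(b)\le2t$. Therefore
\[
3e^{12}Q_2(t)\ge e^{12}H(t+2)\ge H(b)\ge\frac1{1+2tM(b)}\ge\frac{Q(t)}2.
\]
For $t<\sigma$, the same chain at the threshold $\sigma$ gives $3e^{12}Q_2(t)\ge H(0)\ge1/2$, since $M(0)\le R(0)$. This proves the first claim. The second follows from \eqref{eps} and \eqref{elementary}.

(b). From $s\le\sinh s$ we get $K'(s)\le\lambda(e^{2s}-1)/2$, so $K(s)\le\lambda(e^{2s}-1-2s)/4$ and $I(t)\ge(\lambda/4)h(2t/\lambda)$. Now \eqref{bennett} follows from \eqref{elementary} and the standard inequality $h(x)\ge x^2/(2+2x/3)$.

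For optimality, let $W$ be the inverse of $w\mapsto we^w$ on $[0,\infty)$, so that $I'(t)=W(t/\lambda)$. Fix $x>0$, take $t=x\lambda$, and let $\lambda\to\infty$. By (a),
\[
-\frac1\lambda\log Q_2(x\lambda)\to\int_0^xW(y)dy=\frac{x^2}2-\frac{x^3}3+O(x^4).
\]
A valid bound of the form $\exp(-t^2/(2\lambda+\alpha t))$ forces this limit to be at least $x^2/(2+\alpha x)=x^2/2-\alpha x^3/4+O(x^4)$. Letting $x\downarrow0$ gives $\alpha\ge4/3$. The first bound of \eqref{bennett} with $\beta c$ in place of $2c$ would imply the second with $\alpha=2\beta/3$, so $\beta\ge2$.

(c). This follows from \eqref{elementary}, Theorem \ref{main}(c), and the expansion $W(x)=\log x-\log\log x+o(1)$ as $x\to\infty$. \bbox

\end{document}
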